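# Stochastic Approximation versus Batch Learning for Strongly Convex Optimization: Tilting Procedures and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal complexity bound for strongly convex stochastic optimization is the sum of a noise-free term and the noise term $\sigma^2/(\mu\epsilon)$. On a given instance, batch learning (sample average approximation) may need only $B=\sigma^2/(\mu\epsilon r)$ samples, where $r$ can be as large as the condition number $\kappa$. We study how much of the factor $r$ a stochastic gradient method can recover when only smoothness and strong convexity are assumed and the noise is isotropic Gaussian. By adding a randomly drifting linear term to the objective, we obtain an accelerated stochastic approximation (AC-SA) algorithm whose noise term is $Br^{2/3}$ on every instance, up to a logarithmic factor, instead of $Br$. We also prove that no method can guarantee an order below $Br^{1/2}$. In particular, there are problems on which every stochastic gradient method needs the product, rather than the sum, of the noise-free complexity and the batch sample size.

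**Keywords:** stochastic approximation, sample average approximation, strong convexity, instance-dependent complexity, lower bound, Langevin algorithm

## 1 Introduction

The problem studied in this paper is

$$f^*:=\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where, for some $L\ge\mu>0$,

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\quad\forall x,y\in\mathbb R^n.\tag{1.2}$$

The norm is Euclidean, $x^*$ is the minimizer, and $\kappa:=L/\mu$. The function is accessed through a stochastic oracle ($\mathcal{SO}$) satisfying the following assumption.

**A1:** The $t$-th call, with input $x_t$, returns $G(x_t,\xi_t)=\nabla f(x_t)+\xi_t$. The $\xi_t$ are independent $N(0,s^2I)$ vectors, and $\sigma^2:=ns^2>0$ is known.

An *$\epsilon$-solution* is a random point $p$ with $\mathbb E[f(p)-f^*]\le\epsilon$. Given a point whose gap is at most $\mathcal V_0$, the multi-stage AC-SA algorithm of Ghadimi and Lan [10, Proposition 7] finds an $\epsilon$-solution in

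$$\mathcal O\left(\sqrt\kappa\max\Big\{1,\ln\frac{\mathcal V_0}\epsilon\Big\}+\frac{\sigma^2}{\mu\epsilon}\right)\tag{1.3}$$

calls. This matches the classical worst-case lower bounds [16, 17]. Nevertheless, in the experiments of [10], batch learning is markedly more accurate than AC-SA when $\mu$ is small. The worst-case theory cannot account for such a difference, since it charges every direction the smallest curvature $\mu$.

To compare the two approaches instance by instance, consider the batch problem with $N$ samples,

$$\hat x_N:=\arg\min_x\Big\{\hat f_N(x):=f(x)+\frac1N\sum_{t=1}^N\langle\xi_t,x\rangle\Big\}.$$

We measure its accuracy by the usual gap between the upper and lower estimates of $f^*$ (see [13]),

$$\mathcal G(N):=\mathbb E[f(\hat x_N)-\hat f_N(\hat x_N)].$$

Let $Z\sim N(0,I)$, and put

$$\Omega(w):=\max_x\{\langle w,x\rangle-f(x)+f^*\},\qquad\psi(t):=\mathbb E[\Omega(tZ)].$$

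The function $\psi$ is even and convex, with $\psi(0)=0$. For $t=s/\sqrt N$ we have $\mathcal G(N)=t\psi'(t)$ and $\mathbb E[f(\hat x_N)-f^*]=\mathcal G(N)-\psi(t)$. The first identity defines $\mathcal G$ as a nonincreasing function of a real $N>0$. Since $\Omega$ is $1/L$-strongly convex and $1/\mu$-smooth,

$$\psi\Big(\frac s{\sqrt N}\Big)\le\mathcal G(N)\le\psi\Big(\frac{2s}{\sqrt N}\Big),\qquad\frac{\sigma^2}{LN}\le\mathcal G(N)\le\frac{\sigma^2}{\mu N}.\tag{1.4}$$

We call $B\le\sigma^2/(\mu\epsilon)$ a *batch size for accuracy $\epsilon$* if $\mathcal G(B)\le\epsilon$. By (1.4),

$$r:=\frac{\sigma^2}{\mu\epsilon B}\in[1,\kappa].\tag{1.5}$$

The noise term of (1.3) equals $Br$. If $f$ were known up to a linear term, then $\lceil B\rceil$ calls at a single point would reproduce the batch solution. Thus $r$ is the price paid in (1.3) for not knowing the shape of $f$.

This price can be large. If $f$ is twice continuously differentiable, Gaussian integration by parts gives $\mathcal G(N)=(s^2/N)\,\mathbb E[\operatorname{tr}\nabla^2f(\hat x_N)^{-1}]$. For example, if the $j$-th smallest eigenvalue of the Hessian is at least $j\mu$ everywhere, we may take $r=n/(1+\ln n)$.

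Whether stochastic approximation (SA) can avoid this price is a long-standing theme.

- Nemirovski et al. [15] showed that SA is competitive with sample average approximation in worst-case terms.
- Polyak and Juditsky [19] showed that averaged SA attains the covariance of the batch solution asymptotically, provided that $f$ is locally quadratic to higher order.
- Finite-sample versions are known for least squares [11], and under additional control of the variation of the Hessian [8, 9, 14]. Their remainder terms are not uniform over the class (1.2).
- Jiang and Pananjady [12] recently obtained instance-optimal guarantees in terms of the local asymptotic covariance. Like [8], they use variance reduction, which evaluates one sample at several points. The oracle of [10] does not allow this.
- In dimension one, Zhu et al. [22] attain a local minimax benchmark up to logarithms without regularity of the Hessian.

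To our knowledge, no polynomial improvement over $Br$ was known under (1.2) alone, and neither was any obstruction to attaining $B$. We establish both.

Firstly, we present a tilted AC-SA algorithm that finds an $\epsilon$-solution in

$$\mathcal O\left(\sqrt\kappa\max\Big\{1,\ln\frac{\mathcal V_0}\epsilon\Big\}+\big(\kappa^2+Br^{2/3}\big)\ln(2\kappa)\right)\tag{1.6}$$

calls (Theorem 4). It divides the noise term of (1.3) by $r^{1/3}/\ln(2\kappa)$, at an additive cost independent of $\epsilon$ and $n$. It stores a constant number of vectors, and a variant does not need to know $B$ (Corollary 5).

Secondly, we show that every randomized method needs order $Br^{1/2}$ calls on some problem with batch size $B$ (Theorem 8). This holds for arbitrarily small $\epsilon$ in a fixed dimension.

Hence the leading term of the complexity lies between $Br^{1/2}$ and $Br^{2/3}$, up to constants and a logarithm. Both natural candidates, $B$ and $Br$, are ruled out. We do not determine the exact exponent.

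Section 2 develops the algorithm and its convergence analysis. Section 3 proves the lower bound.

**Notation**

- $\mathcal O(\cdot)$ hides absolute constants only.
- $\mathsf W$ is the quadratic Wasserstein distance, $\mathrm{KL}$ the relative entropy, and $\mathcal H$ the differential entropy.
- $\operatorname{Var}(\pi)$ is the trace of the covariance matrix of $\pi$.

## 2 Tilted AC-SA algorithms for strongly convex problems

Our algorithm has two loops. The inner loop is SA with a constant stepsize, and it serves as an oracle for a smoothed objective. The outer loop is AC-SA, applied while a linear term performs a random walk. This walk lowers the smoothed objective in expectation, by an amount that pays for the variance of the inner loop.

### 2.1 Constant-stepsize SA as a smoothing procedure

Fix $\lambda\in[\mu,L]$ and $\theta>0$. For $v\in\mathbb R^n$, let

$$\Phi(v):=\theta\ln\int\exp\Big\{\frac1\theta\Big[\langle v,y\rangle-f(y)-\frac\lambda2\|y\|^2\Big]\Big\}dy,$$

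and let $\pi_v$ be the probability measure proportional to the integrand. Its mean is $\nabla\Phi(v)$ and its covariance is $\theta\nabla^2\Phi(v)$. For a *tilt* $w\in\mathbb R^n$, define

$$F_w(x):=\frac\lambda2\|x\|^2-\Phi(\lambda x+w).$$

By the Gibbs variational principle,

$$F_w(x)=\min_\nu\Big\{\mathbb E_{y\sim\nu}\Big[f(y)-\langle w,y\rangle+\frac\lambda2\|y-x\|^2\Big]-\theta\mathcal H(\nu)\Big\},\tag{2.1}$$

and the minimum is attained at $\nu=\pi_{\lambda x+w}$. The function $F_0$, and the estimation of its gradient by an inner Langevin loop, come from Entropy-SGD [5].

We use three published facts. Let $\pi\propto e^{-V}$ on $\mathbb R^n$, where $V$ is $\alpha$-strongly convex and $\beta$-smooth.

- **(F1)** The covariance of $\pi$ is at most $I/\alpha$ [3].
- **(F2)** $\mathsf W^2(\nu,\pi)\le(2/\alpha)\,\mathrm{KL}(\nu\|\pi)$ for every probability measure $\nu$ [18].
- **(F3)** Let $z_{i+1}=z_i-h\nabla V(z_i)+\sqrt{2h}\,Z_i$, with $h\le1/\beta$ and independent standard Gaussian $Z_i$. The laws $\nu_i$ of $z_i$ satisfy $\mathsf W^2(\nu_m,\pi)\le(1-\alpha h)^m\,\mathsf W^2(\nu_0,\pi)+2\beta hn/\alpha$ [7].

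By (F1), $0\preceq\nabla^2\Phi\preceq I/(\lambda+\mu)$. Hence every $F_w$ is strongly convex and $\lambda$-smooth, with

$$\nabla F_w(x)=\lambda\big[x-\nabla\Phi(\lambda x+w)\big].$$

Let $\bar x$ be the minimizer of $F_0$, and let $F^*:=F_0(\bar x)$.

**The procedure $\mathrm{SA}(x,w)$**

Input: $x,w\in\mathbb R^n$ and a tolerance $q\in(0,1/4]$.

0) Set $z_0=x$, $\eta=\min\{2\theta/s^2,\ \mu/(2L^2)\}$ and $m=\lceil\ln(1/q)/(\eta\lambda)\rceil$.

1) For $i=0,\dots,m-1$, call the $\mathcal{SO}$ at $z_i$ to obtain $G_i$, draw $Z_i\sim N(0,I)$, and set
$$z_{i+1}=z_i-\eta\,[G_i+\lambda(z_i-x)-w]+\sqrt{2\eta\theta-\eta^2s^2}\,Z_i.$$

2) Return $z_m$.

The total noise in each step is $N(0,2\eta\theta I)$. Thus (F3) applies with $h=\eta\theta$, $\alpha=\lambda/\theta$ and $\beta=2L/\theta$. With $\pi=\pi_{\lambda x+w}$, the law $\nu$ of the output satisfies

$$\mathsf W^2(\nu,\pi)\le q\,\mathbb E_\pi\|y-x\|^2+e_0^2,\qquad e_0^2:=\frac{2n\theta}{\kappa\lambda}.\tag{2.2}$$

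The first lemma converts the value of $F_w$ into a bound on the original objective.

**Lemma 1** *For any $x,w\in\mathbb R^n$ and $\pi=\pi_{\lambda x+w}$,*

$$\mathbb E_\pi\big[f(y)-f^*+\lambda\|y-x\|^2\big]\le4[F_w(x)-F^*]+\Omega(4w)+3n\theta.\tag{2.3}$$

*Moreover, $\|\bar x-x^*\|^2\le6n\theta/\mu$.*

*Proof.* Let $y\sim\pi$. Bound $F_0((x+x^*)/2)$ by using the law of $(y+x^*)/2$ in (2.1). This law has entropy $\mathcal H(\pi)-n\ln2$, so the convexity of $f$ gives

$$F^*\le\frac12\mathbb E_\pi f(y)+\frac12f^*+\frac\lambda8\mathbb E_\pi\|y-x\|^2-\theta\mathcal H(\pi)+n\theta\ln2.$$

Subtracting this from the identity (2.1) for $F_w(x)$, we obtain

$$F_w(x)-F^*\ge\mathbb E_\pi\Big[\frac{f(y)-f^*}2-\langle w,y\rangle+\frac{3\lambda}8\|y-x\|^2\Big]-n\theta\ln2.$$

Relation (2.3) now follows from $4\langle w,y\rangle\le f(y)-f^*+\Omega(4w)$.

Next take $x=\bar x$ and $w=0$. Since $\nabla F_0(\bar x)=0$, the mean of $\pi$ is $\bar x$. Jensen's inequality and (2.3) give $f(\bar x)-f^*\le3n\theta$, and (1.2) completes the proof. ∎

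The second lemma is the reason for tilting. It bounds the variance of the inner loop by the expected decrease of $F_w(x)$ under a random change of $w$.

**Lemma 2** *Let $\zeta\sim N(0,\lambda\theta I)$ and $D(v):=\mathbb E[\Phi(v+\zeta)]-\Phi(v)$. Then*

$$\lambda\operatorname{Var}(\pi_v)\le8D(v),\qquad\lambda\,\mathbb E\|\nabla\Phi(v+\zeta)-\nabla\Phi(v)\|^2\le2D(v).\tag{2.4}$$

*Proof.* Write $R(v'):=\Phi(v')-\Phi(v)-\langle\nabla\Phi(v),v'-v\rangle$. Since $\Phi$ is convex and $1/\lambda$-smooth, we have $\lambda\|\nabla\Phi(v')-\nabla\Phi(v)\|^2\le2R(v')$. Taking $v'=v+\zeta$ and expectations gives the second inequality.

A direct calculation shows that $\mathrm{KL}(\pi_v\|\pi_{v'})=R(v')/\theta$. By (F2),

$$\operatorname{Var}(\pi_v)\le2\operatorname{Var}(\pi_{v'})+2\mathsf W^2(\pi_v,\pi_{v'})\le2\operatorname{Var}(\pi_{v'})+\frac4\lambda R(v').$$

Let $d(u):=\mathbb E[R(v+\sqrt u\,\zeta)]$, so that $d(0)=0$ and $d(1)=D(v)$. The heat equation gives

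$$d'(u)=\frac{\lambda\theta}2\,\mathbb E[\operatorname{tr}\nabla^2\Phi(v+\sqrt u\,\zeta)]=\frac\lambda2\,\mathbb E[\operatorname{Var}(\pi_{v+\sqrt u\,\zeta})]\ge0.$$

Therefore $\lambda\operatorname{Var}(\pi_v)\le4d'(u)+4d(u)\le4d'(u)+4d(1)$ for $u\in(0,1)$. Integrating over $u$ proves the first inequality. ∎

### 2.2 The single-stage tilted AC-SA algorithm

Steps 1.a) and 1.c) below are those of AC-SA [10]. Step 1.d) is the tilting procedure. Gaussian and random-walk perturbations are familiar in online learning [1, 6], where they stabilize the leader. Here they offset the accumulation of noise in an accelerated method.

**The tilted AC-SA algorithm**

Input: $x_0$, $\lambda\in[\mu,L]$, $\theta>0$ and an iteration limit $K\ge1$.

0) Set $x_0^{ag}=x_0$, $w_0=0$, $q=1/(112\kappa K)$, $a_t=t/(120\lambda)$ and $A_t=\sum_{i=1}^ta_i$.

1) For $t=1,\dots,K$:

   1.a) Set $x_t^{md}=(A_{t-1}x_{t-1}^{ag}+a_tx_{t-1})/A_t$.

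   1.b) Set $y_t=\mathrm{SA}(x_t^{md},w_{t-1})$ and $\hat g_t=\lambda(x_t^{md}-y_t)$.

   1.c) Set $x_t=x_{t-1}-a_t\hat g_t$ and $x_t^{ag}=(A_{t-1}x_{t-1}^{ag}+a_tx_t)/A_t$.

   1.d) Draw $\zeta_t\sim N(0,\lambda\theta I)$ and set $w_t=w_{t-1}+\zeta_t$.

2) Return $p=\mathrm{SA}(x_K^{ag},w_K)$.

The following proposition describes the accuracy of one run. No bound on the variance of $\hat g_t$ appears in it.

**Proposition 3** *Suppose that $x_0$ is square integrable and independent of the randomness used in the run. Under Assumption A1, for an absolute constant $C_0$,*

$$\mathbb E[f(p)-f^*]\le4\psi\big(4\sqrt{K\lambda\theta}\big)+C_0\left[\frac\lambda{K^2}\mathbb E\|x_0-x^*\|^2+\Big(1+\frac\lambda{\mu K^2}+\frac{K^2}\kappa\Big)n\theta\right].\tag{2.5}$$

*Proof.* All iterates are Lipschitz functions of $x_0$ and of Gaussian vectors, so the expectations below are finite. Put $\Delta:=[\psi(4\sqrt{K\lambda\theta})+3n\theta]/4$. Since $w_t\sim N(0,t\lambda\theta I)$, Lemma 1 gives $\mathbb E[F_{w_t}(x_t^{ag})-F^*]\ge-\Delta$ for $t\le K$. Hence

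$$U_t:=A_t\,\mathbb E[F_{w_t}(x_t^{ag})-F^*]+\frac12\mathbb E\|x_t-\bar x\|^2+A_K\Delta\ \ge\ \frac12\mathbb E\|x_t-\bar x\|^2.\tag{2.6}$$

We first derive a recursion for $U_t$. Fix $t$, and let $\mathbb E_t$ denote expectation conditional on everything before step 1.b). Write

$$v=\lambda x_t^{md}+w_{t-1},\qquad g=\nabla F_{w_{t-1}}(x_t^{md}),\qquad g'=\nabla F_{w_t}(x_t^{md}).$$

We have $x_t^{ag}=x_t^{md}-h\hat g_t$, where $h=a_t^2/A_t\le1/(60\lambda)$. The smoothness of $F_{w_t}$ and the inequality $\langle\hat g_t-g',\hat g_t\rangle\le\|\hat g_t\|^2/8+2\|\hat g_t-g'\|^2$ yield

$$A_tF_{w_t}(x_t^{ag})\le A_tF_{w_t}(x_t^{md})-\frac34a_t^2\|\hat g_t\|^2+2a_t^2\|\hat g_t-g'\|^2.$$

The definition of $D$ gives

$$\mathbb E_t[F_{w_t}(x_t^{md})]=F_{w_{t-1}}(x_t^{md})-D(v).$$

By convexity and step 1.a),

$$A_tF_{w_{t-1}}(x_t^{md})\le A_{t-1}F_{w_{t-1}}(x_{t-1}^{ag})+a_tF_{w_{t-1}}(\bar x)+a_t\langle g,x_{t-1}-\bar x\rangle.$$

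Since $F_w(\bar x)$ is concave in $w$, we also have $\mathbb E[F_{w_{t-1}}(\bar x)]\le F^*$. Combining these relations and expanding $\|x_t-\bar x\|^2$, we obtain

$$U_t-U_{t-1}\le\mathbb E\Big[-A_tD(v)-\frac{a_t^2}4\|\hat g_t\|^2+2a_t^2\|\hat g_t-g'\|^2+a_t\langle g-\hat g_t,x_{t-1}-\bar x\rangle\Big].\tag{2.7}$$

We next bound the last two terms. Let $\delta$ be the Wasserstein distance between $\pi_v$ and the conditional law of $y_t$. Then $\|\mathbb E_t\hat g_t-g\|\le\lambda\delta$, so

$$a_t\mathbb E_t\langle g-\hat g_t,x_{t-1}-\bar x\rangle\le Ka_t^2\lambda^2\delta^2+\frac1{4K}\|x_{t-1}-\bar x\|^2.$$

By Lemma 2,

$$\mathbb E_t\|\hat g_t-g'\|^2\le3\big[\lambda^2\delta^2+\lambda^2\operatorname{Var}(\pi_v)+\mathbb E_t\|g-g'\|^2\big]\le3\lambda^2\delta^2+30\lambda D(v).$$

Because $60\lambda a_t^2\le A_t$, the terms containing $D(v)$ in (2.7) have a nonpositive sum.

The terms containing $\delta$ add up to at most $7Ka_t^2\lambda^2\delta^2$. The triangle inequality for $\mathsf W$ gives $\lambda^2\mathbb E_{\pi_v}\|y-x_t^{md}\|^2\le2\mathbb E_t\|\hat g_t\|^2+2\lambda^2\delta^2$. Together with (2.2), this implies

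$$\lambda^2\delta^2\le4q\,\mathbb E_t\|\hat g_t\|^2+2\lambda^2e_0^2.$$

Since $28Kq\le1/4$, the first part is absorbed by the negative term $-a_t^2\|\hat g_t\|^2/4$. Using (2.6) and $\lambda a_t\le K/120$, we conclude that

$$U_t\le\Big(1+\frac1{2K}\Big)U_{t-1}+K^3e_0^2,\qquad\text{and hence}\qquad U_K\le2U_0+2K^4e_0^2.\tag{2.8}$$

Finally, we consider step 2. By (1.2), $f(p)-f^*\le2[f(y)-f^*]+L\|p-y\|^2$ for any $y$. Conditionally on $(x_K^{ag},w_K)$, couple $p$ optimally with $y\sim\pi_{\lambda x_K^{ag}+w_K}$. Note that $Lq\le\lambda$ and $Le_0^2\le2n\theta$. Relations (2.2), (2.3) and (2.8) then give

$$\mathbb E[f(p)-f^*]\le\frac{8U_K}{A_K}+2n\theta\le16\Delta+2n\theta+\frac8{A_K}\big[\mathbb E\|x_0-\bar x\|^2+2K^4e_0^2\big].$$

To obtain (2.5), substitute $A_K\ge K^2/(240\lambda)$, the value of $e_0$, and the bound on $\|\bar x-x^*\|$ from Lemma 1. ∎

### 2.3 The multi-stage tilted AC-SA algorithm

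We now restart the method so that each stage halves the expected gap. Fix absolute constants $c_1\ge1$ and $c_2>0$, in this order, such that

$$\frac{4C_0}{c_1^2}\le\frac13,\qquad C_0(2+4c_1^2)c_2\le\frac13,\qquad16\sqrt{2c_1c_2}\le\frac13.\tag{2.9}$$

**The multi-stage tilted AC-SA algorithm**

Input: a point with gap at most $\mathcal V_0$, and numbers $\epsilon,B>0$ such that $r=\sigma^2/(\mu\epsilon B)\in[1,\kappa]$.

0) Compute an $(r\epsilon)$-solution $p$ by the multi-stage AC-SA algorithm of [10].

1) For $j=\lfloor\log_2r\rfloor,\dots,1,0$, set $r_j=2^{-j}r$ and $\epsilon_j=2^j\epsilon$. Replace $p$ by the output of the tilted AC-SA algorithm with
$$x_0=p,\qquad\lambda=\mu r_j^{2/3},\qquad\theta=\frac{c_2\epsilon_j}n,\qquad K=\big\lceil c_1r_j^{1/3}\big\rceil.$$

Our main upper bound is the following.

**Theorem 4** *The number of calls made by the multi-stage tilted AC-SA algorithm is bounded by (1.6). If Assumption A1 holds and $\mathcal G(B)\le\epsilon$, then its output is an $\epsilon$-solution of (1.1).*

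*Proof.* We show that stage $j$ turns a $2\epsilon_j$-solution into an $\epsilon_j$-solution. Step 0 provides the required input for the first stage.

At the start of stage $j$, we have $\mathbb E\|x_0-x^*\|^2\le4\epsilon_j/\mu$. The parameters satisfy

$$\frac\lambda{\mu K^2}\le\frac1{c_1^2},\qquad\frac{K^2}\kappa\le4c_1^2,\qquad K\lambda\theta\le\frac{2c_1c_2\mu r_j\epsilon_j}n=\frac{2c_1c_2s^2}B.$$

The convexity of $\psi$, (1.4) and (2.9) imply

$$4\psi\big(4\sqrt{K\lambda\theta}\big)\le16\sqrt{2c_1c_2}\;\psi(s/\sqrt B)\le\epsilon/3.$$

By (2.9), each of the other two terms in (2.5) is at most $\epsilon_j/3$. This proves the accuracy claim.

By (1.3), step 0 takes $\mathcal O(\sqrt\kappa\max\{1,\ln(\mathcal V_0/\epsilon)\}+B)$ calls. Stage $j$ takes

$$(K+1)m=\mathcal O\left(\frac K\lambda\Big(\frac{\sigma^2}{\epsilon_j}+\frac{L^2}\mu\Big)\ln(2\kappa)\right)=\mathcal O\Big(\big(Br_j^{2/3}+\kappa^2r_j^{-1/3}\big)\ln(2\kappa)\Big)$$

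calls. Both terms form geometric series in $j$, and summing them gives (1.6). ∎

The exponent $2/3$ comes from two competing requirements. Taking $\lambda\approx\mu K^2$ divides the cost $\sigma^2/(\mu\epsilon)$ by $K$. The tilt then accumulates a variance of order $K^3\mu\epsilon/n$ per coordinate. It is harmless as long as this does not exceed the variance $s^2/B$ of the batch noise, that is, as long as $K^3\lesssim r$.

The number $B$ is the only information about the shape of $f$ that the algorithm uses. The next result removes it.

**Corollary 5** *Let $N\ge\kappa^2$. Under Assumption A1, there is a method that uses neither $B$ nor $\epsilon$, makes*

$$\mathcal O\Big(N\ln^4(2\kappa)+\sqrt\kappa\,\ln(2\kappa)\ln\big(2+L\mathcal V_0N/\sigma^2\big)\Big)$$

*calls, and has the following property. If $B$ is a batch size for accuracy $\epsilon$ and $Br^{2/3}\le N$, then its output has gap at most $33\epsilon$ with probability at least $3/4$.*

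*Proof.* Let $J=1+\lfloor\log_2\kappa\rfloor$. For $0\le i<J$, run the multi-stage algorithm with

$$B^{(i)}=2^{-2i/3}N,\qquad\epsilon^{(i)}=2^{-i/3}\frac{\sigma^2}{\mu N}.$$

Put $\bar r=[\sigma^2/(\mu\epsilon N)]^3$. The hypothesis implies $\bar r\le r\le\kappa$ and $B\le N\bar r^{-2/3}$. If $\bar r\le1$, then run $0$ gives an $\epsilon$-solution, by (1.4) and Theorem 4. Otherwise, $i=\lfloor\log_2\bar r\rfloor$ satisfies $B^{(i)}\ge B$ and $\epsilon\le\epsilon^{(i)}\le2\epsilon$, so run $i$ gives a $2\epsilon$-solution. In either case, some candidate has gap at most $16\epsilon$ with probability at least $7/8$.

We select a candidate by successive comparisons, keeping the winner each time. To compare $p$ and $p'$, with gaps $\Delta_p$ and $\Delta_{p'}$, average $\langle G,p-p'\rangle$ over $M=\lceil CJ^3N\rceil$ equally spaced points of the segment joining them. This estimates $\Delta_p-\Delta_{p'}$ with bias at most

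$$\frac{L\|p-p'\|^2}{2M}\le\frac{2\kappa(\Delta_p+\Delta_{p'})}M,$$

and with Gaussian noise of standard deviation $s\|p-p'\|/\sqrt M$.

In the definition of $\psi$, choose $x=p$ or $x=p'$ according to the sign of $\langle Z,p-p'\rangle$. Since $N\ge B$, this gives

$$\frac{s\|p-p'\|}{\sqrt{2\pi N}}-\frac{\Delta_p+\Delta_{p'}}2\le\psi(s/\sqrt N)\le\epsilon.$$

Hence, for a large absolute constant $C$, with probability at least $7/8$ every comparison has error at most $(\epsilon+\Delta_p+\Delta_{p'})/(4J)$. On this event the winner of a comparison satisfies

$$\Delta_{\rm win}+\epsilon\le\frac{4J+1}{4J-1}\big(\min\{\Delta_p,\Delta_{p'}\}+\epsilon\big).$$

The product of these factors over all comparisons is at most $2$, which proves the claim. ∎

## 3 A lower complexity bound in terms of the batch size

In this section we show that the noise term cannot be reduced to $B$. The hard function has a long, narrow valley whose $k$ directions must be discovered one after another. Batch learning benefits from the narrowness. A gradient method, however, needs order $B$ calls for each direction.

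The construction starts from Nesterov's chain [17], with dead zones as in [21] and a wall inspired by [4]. The additional requirement here is that the gradient carry only a weak signal about the next direction, however far away the query is. We achieve this by bounding the slope of the wall and rescaling the chain by the height of the wall.

### 3.1 A family of hard instances

Let $k\ge12$ and $n\ge2k^3$, and let $u_1,\dots,u_k$ be orthonormal vectors in $\mathbb R^n$. For a point $x$, write $y_i=\langle u_i,x\rangle$, and let $\rho_j$ be the distance from $x$ to $\operatorname{span}(u_1,\dots,u_j)$.

Set $b=1/(12k)$. For $0\le j\le k$, define

$$Q_j:=\big\{g:\|g\|\le\sqrt k,\ |\langle g,u_i\rangle|\le b\ \ \forall i\le j\big\},$$

$$W_j(x):=\max_{g\in Q_j}\Big\{\langle g,x\rangle-\frac12\|g\|^2\Big\},\qquad\omega_j(x):=1+\frac{W_j(x)}k.$$

The function $W_j$ is convex and nonnegative, and $\nabla W_j(x)$ is the projection of $x$ onto $Q_j$. Introducing a multiplier for the ball constraint gives an explicit form of this projection. It is obtained from $t_jx$ by clipping the coordinates along $u_1,\dots,u_j$ to $[-b,b]$, where $t_j$ is the largest number in $[0,1]$ for which the result has norm at most $\sqrt k$. Moreover, taking $g$ of norm $\sqrt k$ along the component of $x$ orthogonal to $u_1,\dots,u_j$ shows that $W_j\ge\sqrt k\rho_j-k/2$. Thus

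$$t_j\rho_j\le\sqrt k,\qquad\omega_j\ge\rho_j/\sqrt k.\tag{3.1}$$

The links of the chain are given, for $d\in\mathbb R$ and $\omega\ge1$, by

$$h(d,\omega):=\max_{0\le p\le1}\Big\{pd-\frac\omega2(p+p^2)\Big\}.$$

We have $h\ge\max\{0,d-\omega\}$, and $h=0$ when $d\le\omega/2$. The maximizer $p(d,\omega)$ is the projection of $d/\omega-1/2$ onto $[0,1]$. Therefore

$$|p(d,\omega)-p(d',\omega')|\le|d-d'|+\tfrac32|\ln\omega-\ln\omega'|.\tag{3.2}$$

Let $f_0(x):=\|x\|^2/(2k^2)+2W_0(x)$ and, for $1\le j\le k$,

$$f_j(x):=\frac{\|x\|^2}{2k^2}-y_1+\sum_{i<j}h\big(y_i-y_{i+1},\omega_j(x)\big)+2W_j(x).$$

The function $f_j$ depends only on $u_1,\dots,u_j$. The hard instance is $f:=f_k$.

For $j\ge1$, the gradient is

$$\nabla f_j(x)=\frac x{k^2}-u_1+\Gamma(p,\nabla W_j(x)),$$

$$\Gamma(p,g):=\sum_{i<k}p_i(u_i-u_{i+1})+\Big[2-\frac1{2k}\sum_{i<k}(p_i+p_i^2)\Big]g,$$

where $p_i=p(y_i-y_{i+1},\omega_j)$ for $i<j$ and $p_i=0$ otherwise. The bracket lies in $[1,2]$. For $p,p'\in[0,1]^{k-1}$ and $\|g\|,\|g'\|\le\sqrt k$, we have

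$$\|\Gamma(p,g)-\Gamma(p',g')\|\le\tfrac72\|p-p'\|+2\|g-g'\|.\tag{3.3}$$

The formula for the gradient also shows that

$$\|\nabla f_j(x)-x/k^2\|\le5\sqrt k,\qquad0\le j\le k.\tag{3.4}$$

Lemma 6 shows that $f$ belongs to our class and is easy for batch learning.

**Lemma 6** *The function $f$ satisfies (1.2) with $\mu=k^{-2}$ and $L=15$. Moreover, $f(0)=0$, $-3k/2\le f^*\le-3k/8$, and*

$$\psi(t)\le nt^2\quad\text{whenever }nt^2\le k/8.\tag{3.5}$$

*Proof.* The expression $\sum_ih(y_i-y_{i+1},1+W/k)+2W$ is jointly convex in $(y,W)$, and its derivative in $W$ is at least $1$. Since $W_k$ is convex, $f$ is $k^{-2}$-strongly convex.

The function $\ln\omega_k$ is $k^{-1/2}$-Lipschitz. By (3.2), the vector $p$ is therefore a $7/2$-Lipschitz function of $x$. By (3.3), $\nabla f$ is Lipschitz with constant $k^{-2}+49/4+2\le15$.

At $x=\sum_i(k-i)u_i/2$, all links vanish, $\|x\|^2\le k^3/12$, and $W_k\le bk^2/4$. Hence

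$$f^*\le\frac k{24}-\frac{k-1}2+\frac k{24}\le-\frac{3k}8.$$

On the other hand, the inequality $h\ge\max\{0,d-\omega\}$ gives, for every $x$ and $1\le j\le k$,

$$f(x)\ge\frac{\|x\|^2}{2k^2}-y_j-(j-1)\omega_k+2W_k.\tag{3.6}$$

Choosing $j$ with $|y_j|\le\|x\|/\sqrt k$ yields $f\ge-3k/2$.

It remains to prove (3.5). Split vectors into their components parallel and orthogonal to $\operatorname{span}(u_1,\dots,u_k)$. The vector $\nabla W_k(x_\parallel)$ lies in this span and has norm at most $b\sqrt k$. If $\|w\|^2\le k/2$, then $\nabla W_k(x_\parallel)+w_\perp\in Q_k$, so

$$W_k(x)-W_k(x_\parallel)\ge\langle w_\perp,x_\perp\rangle-\tfrac12\|w_\perp\|^2.$$

Taking $w=0$ shows that the left side is nonnegative. Consequently $f(x)-f(x_\parallel)\ge W_k(x)-W_k(x_\parallel)$, and $x^*$ lies in the span. By strong convexity,

$$\Omega(w)-\langle w,x^*\rangle\le\tfrac12\|w_\perp\|^2+\tfrac12k^2\|w_\parallel\|^2\quad\text{if }\|w\|^2\le k/2.$$

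For arbitrary $w$, the left side is at most $k^2\|w\|^2/2$.

Now take $w=tZ$. The event $\|w\|^2>k/2$ implies $\|Z\|^2>4n$, which has probability at most $e^{-0.8n}$. By the Cauchy–Schwarz inequality,

$$\psi(t)\le\tfrac12nt^2+\tfrac12k^3t^2+k^2nt^2e^{-0.4n}\le nt^2.\qquad∎$$

We next describe what a query can reveal. For $1\le j\le k$, call $x$ *$j$-regular* if

$$|y_j|\le\frac{\rho_{j-1}}{10\sqrt k},\tag{3.7}$$

$$|y_i|\le\frac{b\rho_j}{\sqrt k},\quad\forall i>j.\tag{3.8}$$

**Lemma 7** *Let $1\le j\le k$.*

*a) If $x$ is $j$-regular, then $\nabla f(x)=\nabla f_j(x)$ and $f(x)\ge-j$.*

*b) If (3.7) holds, then $\|\nabla f_j(x)-\nabla f_{j-1}(x)\|\le5$.*

*Proof.* Relation (3.7) implies $\rho_{j-1}\le2\rho_j$. In view of (3.1), it therefore implies

$$|y_j|\le\omega_j/5.\tag{3.9}$$

We first show part a). For $i>j$, relations (3.1) and (3.8) give $|\langle\nabla W_j(x),u_i\rangle|=t_j|y_i|\le b$. Thus $\nabla W_j(x)\in Q_k$, and $W_k$ and $W_j$ have the same value and gradient at $x$.

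We also have $|y_i|\le\omega_j/5$ for all $i\ge j$. Hence $p(y_i-y_{i+1},\omega_k)=0$ for $i\ge j$, and $\nabla f(x)=\nabla f_j(x)$. Finally, (3.6) and (3.9) give $f(x)\ge-j\omega_k+2W_k\ge-j$.

For part b), let $g=\nabla W_{j-1}(x)$ and $g'=\nabla W_j(x)$, and let $\bar g,\bar g'$ be their components orthogonal to $u_j$. By (3.1) and (3.7), the coordinate $g_j:=\langle g,u_j\rangle=t_{j-1}y_j$ satisfies $|g_j|\le1/10$.

Clipping one more coordinate does not increase the norm, so $t_j\ge t_{j-1}$. If $t_{j-1}=1$, then $\bar g=\bar g'$. Otherwise $\|g\|^2=k$, and the explicit form of the projections gives $\langle\bar g,\bar g'\rangle\ge\|\bar g\|^2$. In that case

$$\|\bar g'-\bar g\|^2\le\|\bar g'\|^2-\|\bar g\|^2\le g_j^2.$$

In both cases, $\|g-g'\|\le2|g_j|+b\le1/4$. This already proves part b) for $j=1$.

For $j\ge2$, note that $\bar g\in Q_j$. By (3.9),

$$0\le W_{j-1}(x)-W_j(x)\le g_jy_j\le\omega_j/50.$$

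Hence $0\le\ln(\omega_{j-1}/\omega_j)\le1/(50k)$. By (3.2), the vectors $p$ associated with $f_{j-1}$ and $f_j$ differ by at most $0.03/k$ in each coordinate $i<j-1$. They differ by at most $1$ in coordinate $j-1$. Relation (3.3) now bounds the difference of the gradients by $\frac72\cdot1.01+\frac12\le5$. ∎

### 3.2 The lower bound

We can now prove the second main result. A *method* is any randomized procedure that selects its queries, anywhere in $\mathbb R^n$, and its output from the previous answers of the $\mathcal{SO}$.

**Theorem 8** *There are absolute constants $c,C>0$ with the following property. Let $L,\mu,\sigma,\epsilon,B$ and $n$ satisfy*

$$B\ge C,\qquad36\le r=\frac{\sigma^2}{\mu\epsilon B}\le\frac\kappa{100},\qquad n\ge Cr^{3/2}\ln r.$$

*Under Assumption A1, for every method that makes at most $cB\sqrt r$ calls, there is a function satisfying (1.2), $f(0)-f^*\le24\epsilon$ and $\mathcal G(B)\le\epsilon$ for which the output of the method is not an $\epsilon$-solution.*

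*Proof.* Let $k=\lceil2\sqrt r\rceil$. Then $12\le k\le13\sqrt r/6$ and $15k^2\le\kappa$. Rescaling $x$ and $f$ leaves $\kappa$, $r$ and $B$ unchanged, so we may assume that $\mu=k^{-2}$ and $\epsilon=k/16$. Then

$$\frac B{76}\le\frac{\sigma^2}k=\frac{rB}{16k^2}\le\frac B{64}.$$

By Lemma 6 and (1.4), every function of Subsection 3.1 satisfies (1.2), $f(0)-f^*\le24\epsilon$ and $\mathcal G(B)\le4\sigma^2/B\le\epsilon$.

Choose the frame $(u_1,\dots,u_k)$ uniformly at random, and set

$$J=\lfloor k/4\rfloor,\qquad T=\Big\lfloor\frac{\sigma^2}{20000\,k}\Big\rfloor.$$

For suitable $c$ and $C$ we have $JT\ge cB\sqrt r$. We may therefore assume that the method makes exactly $JT$ calls, which we divide into $J$ consecutive blocks of length $T$.

We introduce a surrogate oracle with the same Gaussian noise. In block $j$, its mean answer at $x$ is $\nabla f_j(x)$ if (3.7) holds, and $\nabla f_{j-1}(x)$ otherwise. Let $\tilde P$ be the joint law of the frame, the random seed and the transcript under this oracle. Let $P$ be the corresponding law under the true oracle.

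We first show that, under $\tilde P$, any given query of block $j$ is $j$-regular with high probability. The same argument applies to the output, with $j=J$. We use the bound $\operatorname{Prob}\{|\langle u,e\rangle|>\gamma\}\le2e^{-d\gamma^2/2}$, valid for a fixed unit vector $e$ and a uniform unit vector $u$ in $\mathbb R^d$ [2].

Up to the end of block $j$, the transcript depends on the frame only through $u_1,\dots,u_j$. Conditionally on these vectors and on the query, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. Thus

$$\tilde P\{(3.8)\text{ fails}\}\le2k\,e^{-n/(576k^3)}.$$

For (3.7) we use a truncated likelihood ratio, in the spirit of [20]. Let $P_0$ be the law obtained by following the surrogate before block $j$ and using the mean $\nabla f_{j-1}$ throughout block $j$. Under $P_0$, the query is conditionally independent of $u_j$ given $u_1,\dots,u_{j-1}$. Hence

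$$P_0\{(3.7)\text{ fails}\}\le2e^{-n/(400k)}.$$

By Lemma 7.b), the means under $\tilde P$ and $P_0$ differ by at most $5$ at every call of block $j$. Each such call contributes a factor at most $e^{25/s^2}$ to the second moment of the likelihood ratio. Up to the end of block $j$, we therefore have

$$\mathbb E_{P_0}\Big[\Big(\frac{d\tilde P}{dP_0}\Big)^2\Big]\le e^{25T/s^2}\le e^{n/(800k)}.$$

By the Cauchy–Schwarz inequality, the $\tilde P$-probability that the query is not $j$-regular is at most

$$\delta:=2k\,e^{-n/(576k^3)}+\sqrt2\,e^{-n/(1600k)}.$$

For $C$ large enough, the assumption on $n$ gives $nk\delta\le1/50$.

We now pass to the true oracle. A union bound over the queries would not suffice, because their number is unbounded as $\epsilon\to0$. We use relative entropy instead. By Lemma 7.a), the two oracles have the same mean at a $j$-regular query of block $j$. By (3.4), their means differ by at most $10\sqrt k$ at any other query. The chain rule gives

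$$\mathrm{KL}(\tilde P\|P)\le JT\,\delta\,\frac{100k}{2s^2}\le nk\delta\le\frac1{50}.$$

By Pinsker's inequality, the output is $J$-regular with $P$-probability at least $1-\delta-1/10>3/4$. On this event, Lemmas 6 and 7.a) show that its gap is at least $3k/8-J\ge k/8=2\epsilon$. The expected gap, averaged over the frame, thus exceeds $\epsilon$. It therefore exceeds $\epsilon$ for some fixed frame. ∎

We close with three remarks.

First, take $r=\kappa/100$ in Theorem 8. The hard problems can be solved with $\mathcal O(\sqrt\kappa)$ exact gradients, and their batch size is $B=100\sigma^2/(L\epsilon)$. Yet they require order

$$\sqrt\kappa\,B\asymp\frac{\sigma^2}{\sqrt{L\mu}\,\epsilon}$$

noisy gradients. So the additive form of (1.3) does not survive when its noise term is replaced by the batch size. Since $\epsilon$ may tend to zero with $n$ and $\kappa$ fixed, no additive term depending only on $n$, $\kappa$ and $\mathcal V_0/\epsilon$ can restore it. This is consistent with [19], because the hard function depends on $\epsilon$.

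Second, the oracle of [10] also retur an unbiased estimate of $f(x)$, with no bound on its variance. This does not affect Theorem 8, since such an estimate can equal zero with probability arbitrarily close to one. The restriction to one evaluation per sample is essential, however. With additive noise, two evaluations of one sample would reveal exact differences of gradients.

Third, Assumption A1 plays different roles in the two results. It strengthens the lower bound, which needs neither heavy tails nor state-dependent noise. It restricts the upper bound, since we use it to identify the inner loop with the Langevin algorithm. Extending Theorem 4 to general noise, and locating the optimal exponent in $[1/2,2/3]$, remain open.
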